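# The Price of Separation in Fine-Tuning Games: Exact Guarantees for Bargaining in AI Supply Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A general-purpose model reaches its users through firms that adapt it, and sometimes through further firms that adapt the adaptation. In the fine-tuning game of Laufer, Kleinberg and Heidari, firms bargain over revenue shares and then invest in turn. We determine how much surplus such bargains can guarantee, and which bargaining solutions deliver it. We allow any tree of firms, each with a finite menu of investments whose costs and revenues depend arbitrarily on upstream choices. Guarantees are taken over all technologies that contain a known one, in which the generalist's investments are costly.

The best guarantee available from nonnegative revenue shares is given exactly by a recursion on the tree. It is attained when the generalist dictates bilateral royalties, and a fully informed arbitrator who maximizes total surplus guarantees no more. With lotteries, a continuous, scale-covariant bargaining solution matches a positive optimal guarantee only if it always gives the generalist its best payoff. With $n$ specialists, the Nash and Kalai–Smorodinsky solutions guarantee exactly a $1/(n+1)$ fraction of it.

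With $m$ tiers of specialists, a plan with revenue $R$ and cost $C$ ensures a surplus of $\sigma_mR-C$, where $\sigma_1=1-1/e$ and $\sigma_m\sim 2/m$. This break-even ratio is tight and does not depend on the number of specialists. If each royalty is instead set by Nash bargaining over lotteries after the supplier has invested, with supplier weight $\beta<1$, the tight ratio is of order $\beta^m$.

## 1 Introduction

The firm that trains a large model is often not the firm that brings it to market. Specialists fine-tune it for particular domains, and their models may be licensed and adapted again. Each firm pays the whole cost of its investment and receives only part of the resulting revenue. Some of the value that an integrated firm would create is therefore lost.

Laufer, Kleinberg and Heidari [14] introduced the *fine-tuning game* to study this arrangement. A generalist and its specialists agree on revenue shares, the generalist invests, and the specialists respond. They solve the game for polynomial costs and, for quadratic costs, compare six ways of selecting an agreement. They leave the choice among these as a normative matter, and they ask for results that hold for general cost and revenue functions. Two questions remain open. How much can be lost by dividing development among firms? And does the choice of bargaining solution matter for that loss?

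We answer both questions exactly, in a worst-case sense. We place no functional form on costs or revenues, and we allow any tree of firms with finite menus of investments. Some investments are known to be available. The *guarantee* of a way of choosing agreements is the surplus it delivers whatever other investments exist. Our impossibility results assume that the generalist's known investments cost something, and they concern contracts that divide revenue into nonnegative shares.

Our main result is that **no such contract guarantees more total surplus than a self-interested generalist guarantees for itself** (Theorem 3.1). The common value is computed by one pass up the tree. It can be approached with random bilateral royalties that use only the known investments. It cannot be exceeded by an arbitrator who sees the whole technology and may give any firm a share of any product.

The value depends on **depth and not on breadth** (Theorem 3.2). With one tier of specialists, however numerous, the generalist can earn as much as an integrated firm that pays a revenue tax of $1/e$. With $m$ tiers, the untaxed fraction is the probability that a critical Poisson branching process survives for $m$ generations. These fractions are tight.

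We then compute **the guarantee of every continuous, scale-covariant bargaining solution** over lotteries (Theorem 4.1). It equals the optimal guarantee multiplied by the fraction of its ideal payoff that the solution always secures for the generalist. Giving specialists a say therefore has an exact worst-case price. Without lotteries, the Nash solution guarantees nothing, even with one specialist.

Finally, **the timing of bargaining** matters (Theorem 5.1). Suppose each royalty is negotiated after the supplier has invested. If suppliers make take-it-or-leave-it offers, the optimal guarantee survives. If licensees have any fixed positive Nash bargaining weight, the branching process becomes subcritical, and the break-even ratio falls exponentially with depth.

### 1.1 Related Work

**Fine-tuning games.** Our model extends that of [14], which belongs to the study of general-purpose technologies and their incentive problems [3]. A later paper [15] shows that a safety requirement on specialists can lead the generalist to invest less and leave the work to them. The *decoys* in our proofs exploit a similar temptation, without any regulation.

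**Robust contracts.** Taking the worst case over unknown actions is due to Carroll [4]. The closest technical work is by Peng and Tang [18] and Kambhampati, Peng, Tang, Toikka and Vohra [12], who find the optimal randomized contract between a principal and one agent. Lemma 2.1 and the log-uniform royalty are theirs. So is the idea of proving tightness with scaled copies of an action, which Lemma B.2 extends to whole subgames. These papers also treat teams that move simultaneously, following Dai and Toikka [6]. Walton and Carroll [20] study deterministic contracts in principal–supervisor–agent hierarchies, and Carroll and Bolte [5] show that linear contracts are robustly optimal under double moral hazard. We are not aware of an earlier exact guarantee for total surplus on trees of arbitrary depth, or of a characterization like Theorem 4.1.

**Efficiency of sharing and bargaining.** Sharing output weakens incentives [10]. With sequential moves, efficiency can be restored by nonlinear rules on deterministic output [19] or by option contracts [17]. Dütting, Roughgarden and Talgam-Cohen [7] give tight bounds for linear contracts with one agent, and Lemma C.1 adapts their geometric examples. Zuo [21] obtains approximation ratios under homogeneous costs and revenues. The efficiency of the Nash [16] and Kalai–Smorodinsky [11] solutions has been studied in resource allocation [2] and auctions [1].

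**Payments along chains.** Section 5 concerns the hold-up problem [8]. The term *pledgeable income* comes from [9]. Branching processes also govern cascading payments in query incentive networks [13], though there the network itself is random.

## 2 A Model of Repeated Adaptation

**Firms.** The firms form a rooted tree. The root is the generalist $G$, and the other $n\ge1$ firms are specialists. A firm's parent is its *supplier* and its children are its *licensees*. The *tier* $t(v)$ of firm $v$ is its distance from $G$, and $m$ is the largest tier. The game of [14] has $m=1$.

**Technologies.** A *menu* for firm $v$ is a finite set of options, at least one of which is costless. An option $a$ specifies a cost $\phi(a)\ge0$, a revenue $r(a)\ge0$ from $v$'s own product, and a menu $M_w(a)$ for each licensee $w$. An upstream choice can thus change downstream costs and revenues in any way. The *trivial menu* has a single option, with no cost, no revenue and trivial menus below it.

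A *technology* is a menu for $G$. As in [14], the generalist has no product of its own, so its options have $r(a)=0$. It can always *abstain*, which is free and leaves trivial menus.

A *plan* selects an option for each firm from the menu left by its supplier. We write $r_v$ and $\phi_v$ for firm $v$'s revenue and cost, and $R$ and $C$ for their totals. The *surplus* is $W=R-C$.

**Agreements.** A *royalty agreement* gives each specialist a rate $\delta_v\in[0,1]$, which it pays to its supplier out of its receipts. With $\delta_G=0$, receipts and utilities are
$$y_v=r_v+\sum_{w\text{ licensee of }v}\delta_wy_w,\qquad U_v=(1-\delta_v)y_v-\phi_v .$$
More generally, a *sharing agreement* gives each firm $v$ a share $s_{vj}\ge0$ of each product $j$, with $\sum_v s_{vj}\le1$. Then $U_v=\sum_js_{vj}r_j-\phi_v$. Every royalty agreement is a sharing agreement.

**The game.** Play proceeds as follows.

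1. An agreement is selected and announced.
2. $G$ chooses an option.
3. Tier by tier, each specialist chooses from the menu its supplier has left.

A *profile* selects an option from every menu, reached or not. It is an *equilibrium* if it survives backward induction, with ties broken in any way. Costless options ensure that $U_v\ge0$ in equilibrium, so $W\ge U_G$.

**Known options.** An *extension* of a menu is obtained by adding options to it, or to menus below it. We fix a *known technology* $K$ and assume:

> **(A)** Every option of $G$ in $K$, other than abstention, has positive cost.

The *guarantee* of a way of choosing agreements is the infimum of its expected surplus over all extensions of $K$. The firms themselves know the extension in which they play.

### 2.1 Primer on a Single Link

Suppose a licensee can generate receipts $y$ at cost $c$. The royalty income that its supplier can count on is
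$$g(y,c)=\sup_{\lambda>0}\frac{(1-e^{-\lambda})y-c}{\lambda}. \tag{1}$$
This function is nondecreasing and 1-Lipschitz in $y$. It equals $y$ if $c=0$ and equals $0$ if $c\ge y$. Otherwise it is the unique $u\in(0,y)$ with $H(u,y)=c$, where
$$H(u,y)=y-u-u\ln(y/u).$$

**Lemma 2.1** ([18, 12]). *Consider any set of nonnegative pairs $(y,c)$, one of which has $c=0$. Let $\lambda>0$. For each $\delta\in[e^{-\lambda},1]$, let $y(\delta)$ be the receipts of some maximizer of $(1-\delta)y-c$. If $\delta=e^{-X}$ with $X$ uniform on $[0,\lambda]$, then every pair in the set satisfies*
$$\lambda\,\mathbb E[\delta\, y(\delta)]\ \ge\ (1-e^{-\lambda})y-c .$$

Appendix A proves the lemma and the formula involving $H$.

## 3 Analysis of the Optimal Guarantee

### 3.1 The Value of a Known Technology

Working up from the leaves, define the pledgeable receipts of an option $a$ and the pledgeable income of a specialist's menu $M$:
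$$Y(a)=r(a)+\sum_wP(M_w(a)),\qquad P(M)=\max_{a\in M}g\big(Y(a),\phi(a)\big). \tag{2}$$
The *value* of $K$ is
$$V(K)=\max_{a\in K}\,\big[Y(a)-\phi(a)\big].$$
The *Powerful-$G$ solution* selects the royalty agreement and equilibrium that maximize $U_G$. It exists because the set of such pairs is compact.

**Theorem 3.1.** *Let $K$ satisfy (A), and let $\varepsilon>0$.*

*(a) In every extension of $K$, the Powerful-$G$ solution gives $W\ge U_G\ge V(K)$.*

*(b) Some lottery over royalty agreements, depending only on $K$ and $\varepsilon$, gives $\mathbb E\,U_G\ge V(K)-\varepsilon$ in every extension, whichever equilibria are played.*

*(c) In some extension of $K$, every equilibrium of every sharing agreement has $W\le V(K)+\varepsilon$.*

The proof is in Appendix B. Parts (a) and (b) pass Lemma 2.1 up the tree. Part (c) has two steps.

First, we give each specialist a ladder of ways to cut corners, each of which shrinks the entire subgame below it. This limits the income that can reach $G$, however the shares are arranged.

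That step alone does not bound surplus, since specialists may still earn large profits. We therefore also give $G$ a finite family of *decoys*: free base models that are expensive to adapt. Under any agreement that makes a known option worthwhile for $G$, some decoy pays $G$ more, and adaptation costs consume almost all of the adapting firms' shares.

Part (c) also covers nonlinear contracts when revenue is risky. Suppose each $r_j$ is the expected value of a large prize, and at most one product wins that prize. Then every contract that makes nonnegative payments out of realized revenue is a sharing agreement. Lotteries over contracts and unconditional transfers do not help either.

### 3.2 Closed Form in Revenue, Cost and Depth

Often we know only that some plan earns $R$ and costs $C$. For $\lambda\in(0,1]$, put $\lambda_0=\lambda$ and $\lambda_{t}=1-e^{-\lambda_{t-1}}$. Write $\sigma_t$ for this sequence when $\lambda=1$.

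**Theorem 3.2.** *Fix a tree with $m$ tiers.*

*(a) Charge every firm in tier $t$ the royalty $e^{-X_t}$, where the $X_t$ are independent and uniform on $[0,\lambda_{t-1}]$. Then for every technology, every choice of equilibria and every plan,*
$$\mathbb E\,W\ \ge\ \mathbb E\,U_G\ \ge\ \frac1\lambda\Big(\sum_v\lambda_{t(v)}r_v-C\Big).$$

*(b) Let $R,C>0$. The infimum of $V(K)$ over all $K$ that satisfy (A) and have a plan with revenue $R$ and cost $C$ is*
$$\Gamma_m(R,C)=\max\Big\{0,\ \sup_{0<\lambda\le1}\frac{\lambda_mR-C}{\lambda}\Big\}.$$

*(c) $\Gamma_m(R,C)>0$ if and only if $C<\sigma_mR$. If $C>\sigma_mR$, some technology has such a plan and yet $G$ abstains under every sharing agreement. Here $\sigma_1=1-1/e$ and $m\sigma_m\to2$.*

With $\lambda=1$, the rule in (a) uses no information about the technology and treats all firms in a tier alike. It still attains the optimal break-even ratio $\sigma_m$.

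### 3.3 The Original Game

The bound for one tier does not need finite menus.

**Corollary 3.1.** *Consider the game of [14] with any number of specialists, a common rate $\delta$, and arbitrary nonnegative cost and revenue functions. Suppose each player can opt out at no cost and an equilibrium exists for each $\delta\in[1/e,1]$. For every plan and every choice of equilibria, some such $\delta$ gives*
$$U_G\ge(1-1/e)R-C.$$

For example, suppose the best revenue of an integrated firm grows as the square root of its total cost. Then the generalist alone can earn $(1-1/e)^2\approx40\%$ of the integrated profit, however the investments interact.

The ratio $1-1/e$ is tight even for convex costs and complementary investments. Take one specialist, performance levels $0\le\alpha_0\le\alpha_1\le1$, revenue $\alpha_1$, and costs
$$\phi_0(\alpha_0)=(1+\varepsilon)\alpha_0,\qquad \phi_1(\alpha_1;\alpha_0)=H(\alpha_0,\alpha_1),$$
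with $H(0,y)=y$. For $\delta,\alpha_0>0$ the specialist chooses $\alpha_1=\min\{1,\alpha_0/\delta\}$. So $G$ never receives more than $\alpha_0$. It does not invest, and the surplus is zero under every $\delta$. Yet the plan $(\alpha_0,\alpha_1)=(1/e,1)$ earns $1$ and costs $1-1/e+\varepsilon/e$.

## 4 Guarantees of Bargaining Solutions

A *bargaining problem* is a compact, convex, downward-closed set $S\subset\mathbb R_+^{n+1}$ with nonempty interior. Disagreement gives everyone zero. A *solution* $F$ selects a point $F(S)\in S$.

For a technology $T$, let $S(T)$ consist of the nonnegative vectors dominated by a lottery over equilibrium utility vectors of royalty agreements. We call $T$ *nondegenerate* if $S(T)$ is a bargaining problem, that is, if each firm can earn a positive profit under some agreement.

**Definition 4.1.** A solution is *regular* if $F_G$ is continuous in the Hausdorff metric and is scale-covariant: rescaling the firms' utilities by positive constants rescales $F_G$ by the generalist's constant. Its *generalist share* is
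$$\kappa(F)=\inf_S\frac{F_G(S)}{\max_{u\in S}u_G}.$$

The weighted Nash, Kalai–Smorodinsky and Powerful-$G$ solutions are regular.

**Theorem 4.1.** *Let $K$ satisfy (A) and let $F$ be regular. Then, over nondegenerate extensions $T$ of $K$,*
$$\inf_T\ \sum_vF_v(S(T))=\kappa(F)\,V(K).$$
*In particular, if $V(K)>0$, then $F$ attains the optimal guarantee if and only if it gives the generalist its highest feasible utility in every bargaining problem.*

The proof, in Appendix C, shows that extensions of $K$ can approximate every bargaining problem, with the generalist's utility on the scale of $V(K)$ and the specialists' utilities on an arbitrarily small scale. A scale-covariant solution cannot tell that the specialists' stakes are small. It gives up the generalist's profit to protect them.

Solutions that are not regular, or that exclude lotteries as in [14], can do worse.

**Proposition 4.1.** *Let $K$ satisfy (A) and let $\varepsilon>0$. In some nondegenerate extension, all of the following have surplus at most $\varepsilon$:*

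- *the egalitarian (max-min) and Powerful-$D_i$ solutions, with or without lotteries;*
- *the Nash solution without lotteries, for given positive weights;*
- *any single agreement that gives all firms the same fraction of their ideal utilities.*

| Solution | With lotteries | Without lotteries |
|---|---|---|
| Utilitarian | $V(K)$ | $V(K)$ |
| Powerful-$G$ | $V(K)$ | $V(K)$ |
| Nash, weight $\omega\in(0,1)$ on $G$ | $\omega V(K)$ | $0$ |
| Kalai–Smorodinsky | $V(K)/(n+1)$ | $0$ (it may also fail to exist) |
| Egalitarian | $0$ | $0$ |
| Powerful-$D_i$ | $0$ | $0$ |

*Table 1: Exact surplus guarantees under (A). Nash weights are positive and sum to one, so the symmetric solution has $\omega=1/(n+1)$.*

## 5 Bargaining After Investment

Licenses are often negotiated once the supplier's model already exists. In *link-by-link bargaining* with supplier weight $\beta\in(0,1]$, each supplier first chooses its option and then bargains separately with each licensee.

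We define the outcome from the leaves upward. Let $z(M)$ be the expected royalty agreed for a menu $M$, so that option $a$ has expected receipts
$$\hat y(a)=r(a)+\sum_wz(M_w(a)).$$
At $M$, the two firms choose a lottery over pairs $(\delta,a)$ in which $a$ maximizes $(1-\delta)\hat y(a)-\phi(a)$. They maximize $z^\beta p^{1-\beta}$, where $z$ is the expected royalty and $p$ is the licensee's expected profit. For $\beta=1$ they maximize $z$, which is a take-it-or-leave-it offer. In all cases $z(M)$ is uniquely determined. The generalist maximizes $\hat y(a)-\phi(a)$.

Define $Y_\beta$, $P_\beta$ and $V_\beta$ as in Section 3.1, but with
$$P_\beta(M)=\beta\max_{a\in M}g\big(Y_\beta(a),\phi(a)\big).$$
Let $\sigma_0(\beta)=1$ and $\sigma_t(\beta)=1-e^{-\beta\sigma_{t-1}(\beta)}$.

**Theorem 5.1.** *Consider link-by-link bargaining with lotteries and supplier weight $\beta$.*

*(a) Its surplus guarantee is exactly $V_\beta(K)/\beta$. For $\beta=1$ this is $V(K)$.*

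*(b) In every technology, every plan satisfies $W\ge U_G\ge\sigma_m(\beta)R-C$. If $C>\sigma_m(\beta)R>0$, some technology has a plan with revenue $R$ and cost $C$, and yet $G$ abstains.*

*(c) For fixed $\beta<1$, $\sigma_m(\beta)=\Theta(\beta^m)$.*

The proof is in Appendix D. The ratio $\sigma_m(\beta)$ is the probability that a branching process with $\mathrm{Poisson}(\beta)$ offspring survives for $m$ generations. Take-it-or-leave-it offers are the critical case.

| Tiers $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Suppliers set royalties ($\beta=1$) | .632 | .469 | .374 | .312 | .268 |
| Equal bargaining power ($\beta=1/2$) | .393 | .179 | .085 | .042 | .021 |

*Table 2: The cost-to-revenue ratio below which a plan ensures positive surplus.*

## 6 Discussion

These are worst-case results. In any given game the utilitarian solution does at least as well as Powerful-$G$, and with quadratic costs it does better [14]. Our results show that this advantage depends on knowing more about the technology than a list of available investments. The constructions behind Table 1 let a base model change adaptation costs arbitrarily. Assumptions that rule out decoys could change the ranking, although the example in Section 3.3 shows that convexity and complementarity do not improve the one-tier break-even ratio.

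The scope of the model also matters. Surplus here counts only the firms. Specialists do not compete, and each has a single supplier. The impossibility results do not cover negative shares, messages, or fees that depend on inspecting a model.

### 6.1 Conclusion

For trees of firms that share revenue, one recursion gives the best surplus that can be guaranteed. Upstream royalty-setting attains it, and regular bargaining solutions fall short by exactly the share they may deny the generalist. Two natural next steps are to find exact guarantees when a specialist combines several upstream models, and to rank bargaining solutions when investments are known to be complements.

## A Section 2 Materials

For $0<u\le y$,
$$H(u,y)=\max_{\lambda\ge0}\big[(1-e^{-\lambda})y-\lambda u\big],$$
with the maximum at $\lambda=\ln(y/u)$. As $u$ rises from $0$ to $y$, $H(u,y)$ falls continuously and strictly from $y$ to $0$. So for $0<c<y$ there is a unique $u$ with $H(u,y)=c$. For this $u$ we have $(1-e^{-\lambda})y-c\le\lambda u$ for all $\lambda>0$, with equality at $\ln(y/u)$. Hence $g(y,c)=u$.

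**Proof of Lemma 2.1.** Let $\Pi(s)$ be the maximum of $sy-c$ over the set, so $\Pi(0)=0$. For $s<s'$, optimality gives
$$(s'-s)\,y(1-s)\le\Pi(s')-\Pi(s)\le(s'-s)\,y(1-s').$$
Thus $s\mapsto y(1-s)$ is nondecreasing and $\Pi$ is its integral. Substituting $s=1-e^{-x}$,
$$\int_0^\lambda e^{-x}y(e^{-x})\,dx=\Pi(1-e^{-\lambda})\ge(1-e^{-\lambda})y-c.\qquad\square$$

## B Section 3 Materials

### B.1 Random royalties

**Lemma B.1.** *Fix a technology and a plan. Let $\delta_v=e^{-X_v}$, where $X_v$ is uniform on $[0,\ell_v]$, $\ell_v>0$, and $X_v$ is independent of the rates strictly below $v$. Let $z_v$ be the equilibrium royalty that $v$ pays at the menu the plan leaves it. Then, with $r_v$ and $\phi_v$ taken from the plan,*
$$\ell_v\,\mathbb Ez_v\ge(1-e^{-\ell_v})\Big(r_v+\sum_{w\text{ licensee of }v}\mathbb Ez_w\Big)-\phi_v,\qquad U_G\ge\sum_{t(w)=1}z_w-\phi_G .$$

*Proof.* We claim that, almost surely, the receipts at each menu of $v$ are the same in all equilibria and depend only on the rates at and below $v$. Induct from the leaves. Given the rates strictly below $v$, each option has determined receipts. Two options with different receipts tie for at most one value of $\delta_v$, and there are finitely many options. This proves the claim.

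Now condition on the rates strictly below $v$. The planned option has receipts $r_v+\sum_wz_w$. Apply Lemma 2.1 and take expectations. The second inequality holds because $G$ could choose its planned option. $\square$

**Proof of Theorem 3.1(a) and (b).** Choose the plan in $K$ that attains the maxima defining $V(K)$ and (2). It is also a plan in every extension. Let $M_v$ be the menu of $K$ that it leaves to $v$, and $a_v$ the option it selects. Choose $\ell_v$ so that the ratio in (1) for $(Y(a_v),\phi(a_v))$ is at least $P(M_v)-\varepsilon/n$. Draw the rates independently.

Since $(1-e^{-\ell})/\ell\le1$, Lemma B.1 and induction give $\mathbb Ez_v\ge P(M_v)-\varepsilon n_v/n$, where $n_v$ is the size of $v$'s subtree. Summing over the first tier proves (b). Powerful-$G$ earns at least this expectation for every $\varepsilon$, which proves (a). $\square$

### B.2 Ladders

Fix a sharing agreement. For a specialist $v$ and a product $j$ in its subtree, let $q_{vj}=1-\sum_is_{ij}$, where $i$ runs over the path from $v$ to $j$, including both ends. Define the *outflow* and the *own income* of $v$ by
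$$O_v=\sum_jq_{vj}r_j,\qquad b_v=\sum_js_{vj}r_j,$$
with both sums over $v$'s subtree. Then
$$O_v=r_v+\sum_{w\text{ licensee of }v}O_w-b_v .$$
Firm $v$ cannot affect products outside its subtree, so it maximizes $b_v-\phi_v$.

**Lemma B.2.** *Every menu $M$ of a specialist $v$ has, for each $\eta>0$, an extension in which $O_v\le P(M)+\eta$ in every equilibrium of every sharing agreement.*

*Proof.* Induct from the leaves, and treat each option $a\in M$ separately. Extend the licensees' menus so that
$$Z:=r(a)+\sum_wO_w\le Y(a)+\eta/3$$
in all their equilibria. Call this tuple of menus $N$. Put $y=Y(a)+\eta/2$ and $u=g(y,\phi(a))$. Then $u\le P(M)+\eta/2$.

If $\phi(a)=0$, then choosing $a$ gives $O_v\le y=u$. If $\phi(a)\ge y$, then $v$ chooses $a$ only when $b_v\ge y$, which gives $O_v\le0$. In these cases we add nothing. So assume $0<\phi(a)<y$, which means $H(u,y)=\phi(a)$.

*Stability.* For some $\xi>0$, the bound $Z\le y$ holds in all equilibria of all agreements even if every cost in $N$ is changed by at most $\xi$. Otherwise, take counterexamples with $\xi\to0$. Along a subsequence the profile is constant and the agreements converge. In the limit we obtain an equilibrium of $N$ with $Z\ge y$, a contradiction.

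*Breaking ties.* Choose an integer $L\ge1$ so that $h=\ln(y/u)/L$ satisfies $uh\le\eta/2$. Let $N'$ differ from $N$ only in its costs, and let $x$ be a profile. Form $N'[x]$ as follows. In each menu, add $\xi/L$ to the cost of every option that $x$ does not select, and then subtract the menu's least cost from all of its costs. This keeps a costless option and changes each cost by at most $\xi/L$. If $x$ is an equilibrium of $N'$ under some agreement, then by backward induction it is the only equilibrium of $N'[x]$ under that agreement.

*The ladder.* For $k=0,\dots,L$, let $\theta_k=e^{-kh}$ and $c_k=H(u,\theta_ky)$. For each sequence of profiles $x_1,\dots,x_k$, give $v$ an option on *rung* $k$. It has cost $c_k$ and revenue $\theta_kr(a)$. Its menus are $N[x_1]\cdots[x_k]$, with all costs and revenues multiplied by $\theta_k$. Rung $0$ is the option $a$. Scaling does not change equilibria, so the unscaled quantity $Z$ is at most $y$ on every rung.

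Suppose $v$ chooses an option on rung $k$, followed by the profile $x$, and its own income is $\theta_kb$. Then $O_v\le\theta_k(y-b)$. If $k=L$, this is at most $\theta_Ly=u$.

If $k<L$, then $v$ could append $x$ to the sequence and move to rung $k+1$. It would then earn exactly $\theta_{k+1}b-c_{k+1}$. Optimality gives
$$(\theta_k-\theta_{k+1})b\ \ge\ c_k-c_{k+1}=(\theta_k-\theta_{k+1})y-uh .$$
Therefore
$$O_v\le\frac{uh}{1-e^{-h}}\le u(1+h)\le P(M)+\eta.\qquad\square$$

### B.3 Decoys

**Proof of Theorem 3.1(c).** Write $V=V(K)$ and $\eta=\varepsilon/3$. Call the options of $G$ in $K$, other than abstention, *old*. We may assume there is at least one.

For a product $j$, let $q_j=q_{wj}$, where $w$ is the first-tier firm on the path to $j$. Note that $s_{Gj}\le q_j$. By Lemma B.2, we can extend the menus below each old option $a$ so that, in every equilibrium of every agreement,
$$\sum_jq_jr_j\le Y(a)+\eta. \tag{3}$$
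Let $B$ bound the revenue of every plan in this extension. Let $c_*>0$ be the least cost of an old option. Choose $\tau>0$ with $\tau B<\min\{\eta,c_*\}$, and put $\zeta=\eta/(m+1)$.

A *decoy* consists of a product $j$, a revenue $Q$, and a cost $c_i$ for each specialist $i$ on the path to $j$. These numbers are nonnegative multiples of $\zeta$, and they satisfy
$$Q\le(V+3\eta)/\tau,\qquad c_i\le Q,\qquad Q-\sum_ic_i\le V+3\eta .$$
The decoy is a costless option for $G$. Each specialist on the path may proceed at cost $c_i$. If $c_i>0$, it may instead stop at no cost, leaving trivial menus. Product $j$ earns $Q$ if all proceed, and there is no other revenue.

Add all the decoys, of which there are finitely many. Every plan that begins with a decoy or with abstention has surplus at most $V+\varepsilon$. It remains to show that $G$ never chooses an old option.

Fix an agreement and let $J=\{j:s_{Gj}\ge\tau\}$. If $J$ is empty, an old option gives $G$ at most $\tau B-c_*<0$.

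Otherwise let $\rho=\max_{j\in J}s_{Gj}/q_j\in(0,1]$, and let $j$ attain the maximum. By (3), an old option $a$ gives $G$ at most
$$\rho\,(Y(a)+\eta)+\tau B-\phi(a)\ \le\ \rho(V+\eta)+\tau B-(1-\rho)c_*\ \le\ \rho(V+2\eta).$$

Let $Q$ be the least multiple of $\zeta$ with $q_jQ>V+2\eta$. Let $c_i$ be the largest multiple of $\zeta$ strictly below $s_{ij}Q$, or $0$ if $s_{ij}=0$. Then
$$Q-\sum_ic_i\le q_jQ+m\zeta\le V+2\eta+(m+1)\zeta=V+3\eta .$$
Since $q_j\ge\tau$, we also have $Q\le(V+3\eta)/\tau$. So these numbers define a decoy. In it, every specialist that has a choice strictly prefers to proceed. The generalist receives $\rho q_jQ>\rho(V+2\eta)$, which beats every old option. $\square$

### B.4 The closed form

**Proof of Theorem 3.2.** (a) Apply Lemma B.1 with $\ell_v=\lambda_{t(v)-1}$ and sum over specialists. The terms $\mathbb Ez_w$ with $t(w)\ge2$ cancel, leaving
$$\lambda\sum_{t(w)=1}\mathbb Ez_w\ge\sum_v\lambda_{t(v)}r_v-\sum_{v\ne G}\phi_v .$$
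The claim follows because $\lambda\phi_G\le\phi_G$.

(b) The sequence $\lambda_t$ decreases in $t$. Applying (a) in the extension from Theorem 3.1(c) therefore gives $V(K)\ge\Gamma_m(R,C)$.

For the reverse inequality, fix a path from $G$ to tier $m$. Given $\lambda$, put
$$u_m=R,\qquad u_{t-1}=e^{-\lambda_{t-1}}u_t,\qquad c_t=H(u_{t-1},u_t)=\lambda_tu_t-\lambda_{t-1}u_{t-1}$$
for $t=1,\dots,m$. Let $K$ allow the firm in tier $t$ of the path either to stop or to proceed at cost $c_t$. The generalist proceeds at a cost $c_0>0$, and the last firm earns $R$ if all proceed. Since $g(u_t,c_t)=u_{t-1}$, we have $V(K)=\max\{0,u_0-c_0\}$.

The specialists' costs sum to $c(\lambda)=\lambda_mR-\lambda u_0$. This function is continuous and at most $\lambda R$. There are two cases.

- If $C>c(1)$, take $\lambda=1$ and $c_0=C-c(1)$. Then $u_0-c_0=\sigma_mR-C$, so $V(K)\le\Gamma_m$.
- If $C\le c(1)$, take a small $c_0>0$ and choose $\lambda$ with $c(\lambda)=C-c_0$. Then $\lambda\ge(C-c_0)/R$, and
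$$V(K)\le u_0=\frac{\lambda_mR-C+c_0}{\lambda}\le\Gamma_m+\frac{c_0R}{C-c_0}.$$
Now let $c_0\to0$.

(c) The first claim holds because $\lambda_m\le\sigma_m$, with equality at $\lambda=1$. If $C>\sigma_mR$, the first case above applies and $u_0<c_0$. By (3) with $\eta<c_0-u_0$, some extension makes investing a strict loss for $G$ under every agreement.

Finally, $\sigma_m\downarrow0$, and $1/(1-e^{-x})-1/x\to1/2$ as $x\to0$. Hence $1/\sigma_{m+1}-1/\sigma_m\to1/2$, and so $m\sigma_m\to2$. $\square$

**Proof of Corollary 3.1.** The generalist can always choose the planned performance level. Apply Lemma 2.1 with $\lambda=1$ to each specialist's response to that level. The payoff from this choice has mean at least $(1-1/e)R-C$, so it is at least that large for some $\delta$. $\square$

## C Section 4 Materials

### C.1 Profit that cannot be pledged

**Lemma C.1.** *For all $x,\pi>0$ there is a finite set of revenue–cost pairs, containing $(0,0)$, such that $\max(r-c)=x$ and, for every $\delta\in[0,1]$, every maximizer of $(1-\delta)r-c$ has $\delta r\le\pi$.*

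*Proof.* Choose an integer $L$ with $u=x/L\le\pi/2$. For $k=0,\dots,L$, take $r_k=(2^k-1)u$ and $c_k=r_k-ku$. The profit from pair $k$ is $ku-\delta r_k$. If $k\ge1$ is optimal, then $\delta(r_k-r_{k-1})\le u$. Since $r_k\le2(r_k-r_{k-1})$, this gives $\delta r_k\le2u\le\pi$. $\square$

We call this set a *rent gadget* of size $x$ and leakage $\pi$.

### C.2 Realizing bargaining problems

**Lemma C.2.** *Let $K$ satisfy (A), and let $V'>V(K)$ and $\varepsilon>0$. Let $X$ be a finite set of positive vectors in $\mathbb R^{n+1}$ whose $G$-coordinates are distinct and less than $V'$. Then $K$ has an extension in which, under royalty agreements:*

*(i) every equilibrium utility vector is at most $x+\varepsilon\mathbf 1$ for some $x\in X\cup\{(V',0,\dots,0)\}$;*

*(ii) for every $x\in X$, some equilibrium utility vector is at least $x-\varepsilon\mathbf 1$.*

*Proof.* We choose the ingredients in the following order.

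1. Use (3) to ensure that old options give $G$ at most some $V''<V'$ under every agreement.
2. Put $\pi=\varepsilon/(5n)$. For each $x\in X$ and each specialist $v$, fix a rent gadget of size $x_v$ and leakage $\pi$.
3. Choose $\tau\in(0,1)$ so that $\tau$ times any gadget revenue is at most $\varepsilon$, and so that old options lose money when all first-tier rates are at most $\tau$. The latter is possible by (A).
4. Put $\psi(\mu)=V'\min\{1,\mu/\tau\}$ and $\mu_x=\tau x_G/V'$. Thus $\psi(\mu_x)=x_G$.
5. Choose $Q\ge2V'/\tau$ so large that any two of the numbers $0$ and $\mu_x$ $(x\in X)$ differ by more than $2n\pi/Q$. Put $\chi(\mu)=\mu Q-\psi(\mu)$. Then $\chi(0)=0$, and $\chi$ has slope at least $Q/2$.
6. Choose $h>0$ with $hQ<\min\{\varepsilon/5,\,V'-V''\}$. Choose a finite set $\Theta\subset(0,1]$ that contains $1$ and every $\mu_x$, such that consecutive points of $\Theta\cup\{0\}$ are at most $h$ apart.

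For each first-tier firm $w$ and each $\mu\in\Theta$, give $G$ a new option $(w,\mu)$ of cost $\chi(\mu)$. It offers $w$ a project with revenue $Q$ and cost $(1-\mu)Q$. Firm $w$ may decline the project unless $\mu=1$.

Fix one first-tier firm $w_1$, and call the options $(w_1,\mu_x)$ *special*. After $(w_1,\mu_x)$, each specialist also chooses a pair from its gadget for $x$. Revenues and costs add, and no specialist's choice changes another's menu. The new options offer nothing else.

After $(w,\mu)$, the project is undertaken if $\delta_w<\mu$ or $\mu=1$, and it is declined if $\delta_w>\mu$. Gadgets contribute at most $n\pi$ in royalties to any firm. Let $e$ be their contribution to $G$, so $e=0$ unless the option is special. If the project is declined, $G$ gets $e-\chi(\mu)$, which is negative by step 5. If it is undertaken, $G$ gets
$$\delta_wQ-\chi(\mu)+e=\psi(\mu)-(\mu-\delta_w)Q+e. \tag{4}$$
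By choosing the least $\mu\in\Theta$ above $\delta_w$, or $\mu=1$ if there is none, $G$ secures at least $\psi(\delta_w)-hQ$.

*Proof of (i).* The generalist never chooses an old option. Such an option loses money unless some first-tier rate exceeds $\tau$, and in that case $G$ can secure $V'-hQ>V''$. Abstention gives the zero vector.

Suppose $G$ chooses $(w,\mu)$. Then the project is undertaken, so $\mu\ge\delta_w$, and (4) is at least $\psi(\delta_w)-hQ$. Since $\psi$ has slope at most $Q/2$, it follows that
$$(\mu-\delta_w)Q\le2(n\pi+hQ)\le4\varepsilon/5 .$$
The left side is $w$'s profit from the project. Each specialist earns at most $n\pi=\varepsilon/5$ in royalties, and at most $x_v$ from its own gadget if it has one. Also $U_G\le\psi(\mu)+n\pi$. So (i) holds with the vector $x$ if the option is $(w_1,\mu_x)$, and with $(V',0,\dots,0)$ if it is not special.

*Proof of (ii).* Set $\delta_{w_1}=\mu_x-h'$ and set all other rates to zero. Here $h'>0$ is so small that $h'Q<\min\{\varepsilon,x_G\}$ and no point of $\Theta$ lies in $[\delta_{w_1},\mu_x)$. By (4), the option $(w_1,\mu_x)$ gives $G$ at least $x_G-h'Q>0$.

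Old options lose money. So do the options $(w,\mu)$ with $w\ne w_1$ or $\mu<\mu_x$. An option $(w_1,\mu)$ with $\mu>\mu_x$ brings the same project royalty at a higher cost. If it is special, the extra cost exceeds $n\pi$ by step 5. So $G$ chooses $(w_1,\mu_x)$.

All rates are at most $\tau$. By step 3, each specialist $v$ earns at least $x_v-\varepsilon$. $\square$

### C.3 The guarantees

**Proof of Theorem 4.1.** By Theorem 3.1(a), $\max_{u\in S(T)}u_G\ge V(K)$. Hence $F_G(S(T))\ge\kappa(F)V(K)$, which gives the lower bound.

For the upper bound, take any problem $S$, scaled so that $\max_{u\in S}u_G=1$. Take $V'>V(K)$ and $\gamma>0$. Form $S'$ by multiplying the generalist's coordinate by $V'$ and all other coordinates by $\gamma$. Note that $(V',0,\dots,0)\in S'$.

Apply Lemma C.2 with $\varepsilon\to0$ and with increasingly dense finite subsets $X$ of the interior of $S'$, chosen with distinct $G$-coordinates. Since $S'$ is convex and downward closed, (i) and (ii) imply that $S(T)\to S'$ in the Hausdorff metric. In particular, $T$ is eventually nondegenerate.

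By regularity, $F_G(S(T))\to V'F_G(S)$. In the limit, the specialists together receive at most $\gamma$ times a constant that depends only on $S$. Let $\gamma\to0$ and $V'\to V(K)$, and take the infimum over $S$. $\square$

**The entries of Table 1.** The first two rows follow from Theorem 3.1. For Nash weights $\omega_v$, the first-order condition is
$$\sum_v\omega_v\,\frac{u_v}{F_v(S)}\le1\quad\text{for all }u\in S. \tag{5}$$
So each firm receives at least the fraction $\omega_v$ of its ideal utility. Every problem also contains the simplex spanned by the ideal utilities on the axes, so Kalai–Smorodinsky gives each firm at least the fraction $1/(n+1)$. Both bounds are equalities on a simplex. The zero entries follow from Proposition 4.1.

**Proof of Proposition 4.1.** Fix $V'>V(K)$ and a small $\gamma\in(0,V')$. Apply Lemma C.2 with $X=\{\gamma\mathbf 1\}$ and accuracy $\eta<\gamma$. Some equilibrium vector is at least $(\gamma-\eta)\mathbf 1$. Call an equilibrium vector *small* if it is at most $(\gamma+\eta)\mathbf 1$, and *large* otherwise. Large vectors are at most $(V'+\eta,\eta,\dots,\eta)$.

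- A lottery with weight $q$ on large vectors gives each specialist at most $(1-q)\gamma+\eta$. The egalitarian and Powerful-$D_i$ solutions give some specialist at least $\gamma-\eta$, so $q\le2\eta/\gamma$.
- The Nash product of a large vector tends to zero with $\eta$. So for small $\eta$, the Nash solution without lotteries selects a small vector.
- A large vector that gives all firms equal fractions of their ideals has $U_G\le(V'+\eta)\eta/(\gamma-\eta)$.

In each case the surplus is at most $(n+1)\gamma+o(1)$ as $\eta\to0$. Choose $\gamma<\varepsilon/(n+1)$ and then $\eta$ sufficiently small. $\square$

## D Section 5 Materials

**Proof of Theorem 5.1(a).** *Lower bound.* By (5), or directly if $\beta=1$, the agreed royalty is at least $\beta$ times the largest attainable royalty. By Lemma 2.1, the latter is at least $g(\hat y(a),\phi(a))$ for every option $a$. Induction gives $z(M')\ge P_\beta(M)$ for every extension $M'$ of $M$. Thus $U_G\ge V_\beta(K)$.

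Next consider a link with agreed payoffs $(z,p)$. The rate $\delta=0$ gives payoffs $(0,p_0)$ with $p_0\ge z+p$. If $z>0$ and $\beta<1$, then (5) gives
$$p\ge(1-\beta)p_0. \tag{6}$$
It follows that $z+p\ge z/\beta$, and this inequality is trivial if $z=0$ or $\beta=1$. Summing over first-tier links,
$$W\ge\sum_w\frac{z_w}{\beta}-\phi_G\ge\frac{U_G}{\beta}\ge\frac{V_\beta(K)}{\beta} .$$

*Upper bound.* We show by induction that every specialist menu $M$ has an extension with $z\le P_\beta(M)+\eta$, for any $\eta>0$.

First extend the licensees' menus so that $\hat y(a)\le Y_\beta(a)+\eta/4$ for all $a\in M$. For each $a$ with $0<\phi(a)<\hat y(a)$, put $y=\hat y(a)$ and $u=g(y,\phi(a))$. With $L$, $h$ and $\theta_k$ as in Lemma B.2, add options with own revenue $\theta_ky$, cost $H(u,\theta_ky)$ and trivial menus, for $k=1,\dots,L$. The calculation in that lemma, with $b=(1-\delta)y$, bounds the royalty from any of these options or $a$, when it is a best response, by $u(1+h)$. The remaining options are handled as in the same lemma. So for large $L$, every best response pays at most
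$$A=P_\beta(M)/\beta+\eta/2 .$$

Let $B$ bound the receipts of all options so far. Add the pairs of a rent gadget of size $x>B$ and leakage $\eta/4$, as further options with trivial menus. Now $p_0=x$. Let $q$ be the probability that the agreed lottery uses an option outside the gadget. Then $p\le qB+(1-q)x$.

If $z>0$ and $\beta<1$, (6) gives $q\le\beta x/(x-B)$. This bound is trivial for $\beta=1$. Hence
$$z\le\frac{\beta x}{x-B}\,A+\frac\eta4\le P_\beta(M)+\eta$$
for large $x$, which completes the induction.

We can therefore extend $K$ so that its options give $G$ at most $V_\beta(K)+\eta$. Add one costless option for $G$, after which a single first-tier specialist earns $(V_\beta(K)+2\eta)/\beta$ at no cost and there is no other revenue. Bargaining gives $G$ the fraction $\beta$ of this revenue, so $G$ chooses the new option. The surplus is $(V_\beta(K)+2\eta)/\beta$. Let $\eta\to0$. $\square$

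**Proof of Theorem 5.1(b).** Abbreviate $\sigma_t(\beta)$ to $\sigma_t$. For an option $a$ in a menu $M$ of tier $t$, take $\lambda=\beta\sigma_{t-1}$ in (1). This gives
$$\sigma_{t-1}P_\beta(M)\ge\sigma_tY_\beta(a)-\phi(a).$$
Summing over the specialists in a plan yields $V_\beta\ge\sum_v\sigma_{t(v)}r_v-C\ge\sigma_mR-C$. The proof of (a) showed that $U_G\ge V_\beta$.

For tightness, use the path technology of Appendix B.4 with
$$u_m=R,\qquad u_{t-1}=\beta e^{-\beta\sigma_{t-1}}u_t,\qquad c_t=H(u_{t-1}/\beta,\,u_t)=\sigma_tu_t-\sigma_{t-1}u_{t-1}.$$
Then $\beta g(u_t,c_t)=u_{t-1}$, and the specialists' costs sum to $\sigma_mR-u_0$. If $C>\sigma_mR$, the remaining cost $c_0=C-\sigma_mR+u_0$ exceeds $u_0$. The induction in (a) gives an extension in which $G$'s royalties are less than $c_0$, so $G$ abstains. $\square$

**Proof of Theorem 5.1(c).** For $x\ge0$ we have $x(1-x/2)\le1-e^{-x}\le x$. The upper bound gives $\sigma_t(\beta)\le\beta^t$. The lower bound then gives
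$$\sigma_m(\beta)\ge\beta^m\prod_{t\ge1}\big(1-\beta^t/2\big),$$
and the product is positive for $\beta<1$. $\square$
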